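# ON THE WEAKEST CONSTRAINT QUALIFICATION FOR FINDING NORMAL SOLUTIONS OF MONOTONE VARIATIONAL INEQUALITIES IN $\mathbf R^n$ FROM APPROXIMATE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Souslin class of smooth convex cone constraints in $\mathbf R^n$, with data known up to errors that tend to zero. We give a necessary and sufficient condition for some method to converge, on every solvable monotone Lipschitz variational inequality over the class, to the solution nearest to a prescribed point. After adding one auxiliary variable, we do the same for convergence to an arbitrary solution. For a $\sigma$-compact class on a compact set, the second condition is the Attouch–Czarnecki integral condition with one schedule for the whole class. It is strictly weaker than a common error bound. A regularized continuous linearization method with a changeable Hessian metric converges whenever the corresponding condition holds.

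*Key words.* Continuous methods, changeable metric, constraint qualification, regularization

**1. Introduction.** Let $H$ be a real Hilbert space and $U_0\subseteq H$ a closed convex set. Let the real normed space $X$ be ordered by a closed convex cone $K$ with nonempty interior, so that $a\le b$ means $b-a\in K$. We fix $e\in\operatorname{int}K$ so large that $a\le\|a\|e$ for all $a\in X$. A *constraint* is a map $g:H\to X$ that is convex for this order, has a Lipschitz derivative, and defines a nonempty set

$$U=\{x\in U_0: g(x)\le 0\}.\tag{1}$$

For a monotone Lipschitz operator $F:U_0\to H$ we look for $x_*\in U$ such that

$$\langle F(x_*),x-x_*\rangle\ge0\quad\text{for all }x\in U.\tag{2}$$

We consider only solvable problems. The solutions form a closed convex set, and the one nearest to a given $u\in H$ is called the *$u$-normal solution*.

Jaćimović [1] studies a continuous linearization method for (1), (2) under the Slater condition. Without that condition, convergence to a single solution is proved under substitutes: the compatibility conditions of regularization theory [2, 3], error bounds, or the integral condition of Attouch and Czarnecki [4]. For recent results and a discussion see [5].

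We ask how much of such an assumption is needed if *any* method is allowed. The question concerns classes of constraints, since a method can be tailored to a single constraint. In Section 2 we introduce conditions (Q) and (Q$_0$), which are multiplier rules with an arbitrary modulus. For Souslin classes in $\mathbf R^n$ and methods that work with approximate data, we prove the following.

- Normal solutions can be found by convergent methods if and only if (Q$_0$) holds (Theorem 2).
- On the sets $U\times[-1,1]$, some method always converges to some solution if and only if (Q) holds (Theorem 3).
- For compact $U_0$ and a $\sigma$-compact class, (Q) is the Attouch–Czarnecki condition with a common schedule (Theorem 4). It is then also the criterion for deterministic algorithms with exact local information, on an enlarged class of nonsmooth programs (Theorem 5).
- A common error bound is not necessary, whatever its modulus (Example 1).

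Necessity in Theorems 2 and 3 holds even for randomized methods that only have to minimize $C^\infty$ convex functions. Sufficiency is realized for all the operators in (2) by a regularized form of the method of [1] (Theorem 1). In these two settings, therefore, that method works on every class on which any method works.

The weakest constraint qualification for the *existence of multipliers* was found by Gould and Tolle [6]. Earlier negative results on *convergence* concern particular methods [7], or a fixed number of steps of zero-respecting methods [8]. The computability in the limit of projections onto general closed sets is classified in [9]. We know of no earlier condition on a class of convex constraints that is necessary for all methods.

**2. Method.** A *class* is a family of constraints $(g_\theta)_{\theta\in\Theta}$ on $H=\mathbf R^n$, with common $U_0$ and $K$, such that $(\theta,x)\mapsto g_\theta(x)$ is continuous. We assume that the metric space $(\Theta,d)$ is *Souslin*, that is, a continuous image of a complete separable metric space. This covers all $\sigma$-compact metric spaces and all Borel subsets of separable Banach spaces. We write $U_\theta$ for the set (1). The *extended class* has one more variable $y\in[-1,1]$ and feasible sets $U_\theta\times[-1,1]$.

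A *problem* is a pair $P=(\theta,F)$ for which (2) is solvable on $U_\theta$. It is *smooth convex* if $F$ is the restriction of the gradient of a convex $C^\infty$ function. We put

$$\operatorname{dist}(P,\tilde P)=d(\theta,\tilde\theta)+\sup_{x\in U_0}\frac{\|F(x)-\tilde F(x)\|}{1+\|x\|}.$$

A *method* is any rule that assigns a point to each finite sequence of problems $\tilde P_1,\dots,\tilde P_i$. It may also depend measurably on a random seed. No continuity or computability is required. The method *converges on $P$* to a solution if its outputs do so almost surely for every sequence with $\operatorname{dist}(\tilde P_i,P)\le2^{-i}$. A method for smooth convex problems receives only smooth convex approximations.

Regularizing algorithms in the sense of Tikhonov give methods of this kind. By Lemma 2 below, so does every convergent process whose iterates depend continuously on the data.

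For $\varepsilon\ge0$ let

$$U^\varepsilon=\{x\in U_0:g(x)\le\varepsilon e\}.$$

We call $(z,q)$ a *normal pair* of $U$ if $z\in U$ and $\langle q,x-z\rangle\le0$ for all $x\in U$. The pair is *flat* if equality holds for some $x\in U\setminus\{z\}$. A sequence of tolerances $\varepsilon_k\in(0,1/k]$ *serves* the pair if, for all sufficiently large $k$,

$$\langle q,x-z\rangle\le k^{-2}(1+\|x-z\|)\quad\text{for all }x\in U^{\varepsilon_k}.\tag{3}$$

By convexity it is enough to check that $\langle q,x-z\rangle\le k^{-2}$ when $x\in U^{\varepsilon_k}$ and $\|x-z\|\le1$. Our conditions on a class are the following.

**(Q)** *There are continuous functions $\varepsilon_k:\Theta\to(0,1/k]$ such that, for every $\theta$, the sequence $(\varepsilon_k(\theta))$ serves every normal pair of $U_\theta$.*

**(Q$_0$)** *The same holds for every flat normal pair.*

Smaller tolerances serve the same pairs. So if $\Theta$ is the union of increasing compact sets $\Theta_k$, we may replace $\varepsilon_k$ by the constant $\min_{\Theta_k}\varepsilon_k$. The constants $\varepsilon_k=2^{-k}$ serve all normal pairs under the Slater condition, and also under a local Hölder error bound with any exponent.

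Let $G(x)=\psi''(x)$, where $\psi\in C^2(H)$ and

$$m\|\xi\|^2\le\langle G(x)\xi,\xi\rangle\le M\|\xi\|^2,\qquad m>0,\quad x,\xi\in H.\tag{4}$$

Given $u\in H$ and tolerances $\varepsilon_k$, put

$$A_k(x)=F(x)+\frac{x-u}{k},\qquad\gamma_k=\frac{\varepsilon_k}{k},\qquad t_1=0,\qquad t_{k+1}=t_k+\frac{k^3}{\varepsilon_k}.$$

We consider the process

$$x'(t)+x(t)=\mathcal P^{G(x(t))}_{U_k(x(t))}\big[x(t)-\gamma_kG^{-1}(x(t))A_k(x(t))\big],\qquad t_k\le t<t_{k+1},\tag{5}$$

$$U_k(x)=\{p\in U_0:g(x)+g'(x)(p-x)\le\varepsilon_ke\}.\tag{6}$$

Here $\mathcal P^G_C$ is the projection onto $C$ in the norm $\langle G\cdot,\cdot\rangle^{1/2}$. Convexity of $g$ gives $U^{\varepsilon_k}\subseteq U_k(x)$, so the projection exists. A *trajectory* is a continuous, piecewise $C^1$ solution $x:[0,\infty)\to U_0$.

The regularizing term in $A_k$ cannot be omitted. For $U=\mathbf R^2$, $G=I$ and $F$ the rotation by a right angle, the trajectories of the method of [1] are circles. Inequality (26) of that paper requires $F$ to be cocoercive.

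**3. Convergence of the method.** This section combines the Lyapunov function of [1] with classical arguments of iterative regularization [2, 3, 10, 11]. We first record a standard stability property.

**Lemma 1.** *Let $H=\mathbf R^n$. Let the continuous operators $B_i$ be strongly monotone on $U_0$ with a common constant, and let $\hat g_i:U_0\to X$ be continuous and convex. Suppose that $B_i\to B$ and $\hat g_i\to\hat g$ uniformly on bounded sets, that $\tau_i\to\tau>0$, and that $\hat g(\bar x)\le0$ for some $\bar x\in U_0$. Then the solutions of the variational inequalities for $B_i$ on $\{\hat g_i\le\tau_ie\}$ converge to the solution for $B$ on $\{\hat g\le\tau e\}$.*

**Proof.** Let $\hat g(p)\le\tau e$ and $p_s=(1-s)p+s\bar x$, where $0<s\le1$. Then $\hat g(p_s)\le(1-s)\tau e$, so $p_s$ is feasible for all large $i$. Testing with $p_1=\bar x$ shows that the solutions are bounded. Any cluster point $z$ satisfies $\hat g(z)\le\tau e$ and $\langle B(z),p_s-z\rangle\ge0$. Letting $s\to0$ shows that $z$ is the unique solution of the limit problem. ∎

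Let $z_k$ be the unique solution of the variational inequality for $A_k$ on $U^{\varepsilon_k}$.

**Theorem 1.** *Assume that:*

*(1) $g$ is a constraint, $F$ is monotone and Lipschitz, and $x_*$ is the $u$-normal solution of (2);*

*(2) $G=\psi''$ satisfies (4);*

*(3) the tolerances $\varepsilon_k\in(0,1/k]$ serve the pair $(x_*,-F(x_*))$, or else $H=\mathbf R^n$ and this pair is not flat.*

*Then $\|z_k-x_*\|\to0$, and every trajectory of (5), (6) satisfies*

$$\lim_{t\to\infty}\big(\|x(t)-x_*\|+\|x'(t)\|\big)=0.$$

*If $H=\mathbf R^n$, a trajectory exists for every initial point in $U_0$.*

**Proof.** First, we prove that $z_k\to x_*$. Put $q=-F(x_*)$. From $\langle A_k(z_k),z_k-x_*\rangle\le0$ and the monotonicity of $F$ we get

$$\|z_k-x_*\|^2\le\langle u-x_*,z_k-x_*\rangle+k\langle q,z_k-x_*\rangle.\tag{7}$$

Suppose that the pair is served. For large $k$ the last term is at most $(1+\|z_k-x_*\|)/k$, so $(z_k)$ is bounded. Its weak cluster points lie in $\bigcap_{\varepsilon>0}U^\varepsilon=U$. For $p\in U$,

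$$\langle F(p),z_k-p\rangle\le\langle F(z_k),z_k-p\rangle\le k^{-1}\langle u-z_k,z_k-p\rangle\to0,$$

so the weak cluster points solve (2) by Minty's lemma. Since $x_*$ is the projection of $u$ onto the solution set, $\limsup\langle u-x_*,z_k-x_*\rangle\le0$. Now (7) gives $z_k\to x_*$.

Suppose instead that $H=\mathbf R^n$ and the pair is not flat. By (7),

$$\langle q,z_k-x_*\rangle\ge-k^{-1}\|u-x_*\|\,\|z_k-x_*\|.$$

If $\|z_k-x_*\|\ge\delta>0$ along a subsequence, the points $x_*+\delta(z_k-x_*)/\|z_k-x_*\|\in U^{\varepsilon_k}$ have a cluster point $p\in U$. It satisfies $p\ne x_*$ and $\langle q,p-x_*\rangle\ge0$, so the pair is flat, a contradiction.

Second, we compare a trajectory with $z_k$. Let $L$ be a Lipschitz constant of $F$ and $g'$. For $t\in[t_k,t_{k+1})$ write $x=x(t)$, $v=x'(t)$ and $p=x+v$. The projection in (5) is characterized by

$$\langle G(x)v+\gamma_kA_k(x),p-z\rangle\le0\quad\text{for all }z\in U_k(x).\tag{8}$$

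Put $s=L\|v\|^2/2$. Since $p\in U_k(x)$, we have $g(p)\le(\varepsilon_k+s)e$. Hence the point $(\varepsilon_kp+sx_*)/(\varepsilon_k+s)$ lies in $U^{\varepsilon_k}$. Testing the inequality for $z_k$ with this point gives

$$\langle A_k(z_k),p-z_k\rangle\ge-\frac{L\kappa_k}{2\varepsilon_k}\|v\|^2,\qquad\kappa_k=\langle A_k(z_k),x_*-z_k\rangle\to0.\tag{9}$$

The operator $A_k$ is strongly monotone with constant $1/k$ and Lipschitz with constant $L+1$. Therefore

$$\langle A_k(x)-A_k(z_k),p-z_k\rangle\ge\frac1{2k}\|x-z_k\|^2-\frac{k(L+1)^2}{2}\|v\|^2.\tag{10}$$

Insert (9) and (10) into (8) with $z=z_k$. Since $k\gamma_k\to0$ and $\gamma_k/\varepsilon_k\to0$, for all large $k$ we obtain

$$\langle G(x)v,x-z_k\rangle+\frac{\gamma_k}{2k}\|x-z_k\|^2+\frac m2\|v\|^2\le0.\tag{11}$$

The first term is the derivative of $D(t)=\psi(z_k)-\psi(x)-\langle\psi'(x),z_k-x\rangle$. This function lies between $\frac m2\|x-z_k\|^2$ and $\frac M2\|x-z_k\|^2$. With $r_k=\|x(t_k)-z_k\|$, it follows that

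$$\|x(t)-z_k\|\le r_k\sqrt{M/m}\,\exp\Big(-\frac{\gamma_k(t-t_k)}{2kM}\Big),\qquad t_k\le t\le t_{k+1}.$$

In particular,

$$r_{k+1}\le r_k\sqrt{M/m}\,\exp\big(-k/(2M)\big)+\|z_{k+1}-z_k\|.$$

So $r_k\to0$ and $x(t)\to x_*$. By (11), $\|v\|\le(2M/m)\|x-z_k\|\to0$.

Finally, let $H=\mathbf R^n$ and denote the right side of (5) by $p_k(x)$. Lemma 1 shows that $p_k$ is continuous on $U_0$. Inequality (8) with $z=x_*$ gives $\|p_k(x)\|\le C_k(1+\|x\|)$. By Peano's theorem, the equation $x'+x=p_k(\mathcal P^I_{U_0}x)$ has a solution on all of $[t_k,t_{k+1}]$. By variation of constants, $x(t)$ is an average of $x(t_k)$ and values of $p_k$, so it stays in $U_0$. ∎

**4. Necessity of the conditions.** The next two theorems are the main results.

**Theorem 2.** *For a Souslin class of constraints in $\mathbf R^n$ the following are equivalent:*

*(a) for every $u$, some method converges to the $u$-normal solution on every smooth convex problem;*

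*(b) for every $u$, some deterministic method converges to the $u$-normal solution on every problem;*

*(c) the class satisfies* (Q$_0$).

*In that case the process (5), (6), with the tolerances from* (Q$_0$) *and any Hessian metric satisfying (4), converges to the $u$-normal solution of every problem.*

**Theorem 3.** *For a Souslin class of constraints in $\mathbf R^n$ the following are equivalent:*

*(a) some method converges to a solution on every smooth convex problem of the extended class;*

*(b) for every $u\in\mathbf R^{n+1}$, some deterministic method converges to the $u$-normal solution on every problem of the extended class;*

*(c) the original class satisfies* (Q).

*In that case the process (5), (6), with the tolerances from* (Q) *and any Hessian metric satisfying (4), converges to the $u$-normal solution of every problem of the extended class.*

We need three lemmas. The first is essentially due to Vinokurov [12].

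**Lemma 2.** *Let the maps $P\mapsto z_k(P)$ be continuous on a set of problems and converge pointwise to $z(P)$. Then some deterministic method converges to $z(P)$ on every problem $P$ of this set.*

**Proof.** Let $k(i)$ be the largest $k\le i$ such that $\|z_k(P')-z_k(\tilde P_i)\|\le1/k$ for all $P'$ within $2^{-i}$ of $\tilde P_i$. Put $k(i)=1$ if there is none, and output $z_{k(i)}(\tilde P_i)$. By continuity at $P$, each fixed $k$ qualifies for all large $i$. So $k(i)\to\infty$, and for large $i$ the output is within $1/k(i)$ of $z_{k(i)}(P)$. ∎

Fix a convex function $h\in C^\infty(\mathbf R)$ with $h=0$ on $(-\infty,0]$, $h'>0$ on $(0,\infty)$ and $h'=1$ on $[1,\infty)$. For $R\in\mathbf N$ put

$$f_{R,q}(x)=h(\|x\|^2-R^2)-\langle q,x\rangle,\qquad V_R(\theta,q,\varepsilon)=\min_{U_\theta^\varepsilon}f_{R,q},\qquad V_R(\theta,q)=V_R(\theta,q,0).$$

The function $f_{R,q}$ is convex, has a bounded Hessian and grows quadratically. The function $V_R$ is lower semicontinuous in $(\theta,q,\varepsilon)$. Indeed, along a convergent sequence of parameters with values bounded above, the minimizers are bounded and their cluster points are feasible in the limit.

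We call a subset of $\Theta\times\mathbf R^n$ *$R$-small* if it is covered by countably many closed sets $C$ such that the restriction of $V_R(\theta,q)$ to each $C$ is continuous.

**Lemma 3.** *Let $E_j$ be $R_j$-small for $j=1,2,\dots$ Then there are continuous functions $\varepsilon_k:\Theta\to(0,1/k]$ with the following property. The sequence $(\varepsilon_k(\theta))$ serves a normal pair $(z,q)$ of $U_\theta$ whenever $(\theta,q)\in E_j$ and $\|z\|+1\le R_j$ for some $j$.*

**Proof.** Passing to the covering sets, we may assume that each $E_j$ is closed and that the restriction of $V_{R_j}$ to it is continuous. Fix $k$. Call $\rho\in(0,1/k]$ *admissible at $\theta$* if

$$V_{R_j}(\theta',q)-V_{R_j}(\theta',q,\rho)\le k^{-2}\tag{12}$$

whenever $j\le k$, $(\theta',q)\in E_j$, $\|q\|\le k$ and $d(\theta',\theta)<\rho$.

Admissible numbers exist. Otherwise (12) fails, for one fixed $j$, along a sequence $(\theta_i,q_i,\rho_i)\to(\theta,q,0)$ with $(\theta_i,q_i)\in E_j$. This is impossible, because the first term of (12) tends to $V_{R_j}(\theta,q)$ and the second is lower semicontinuous.

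If $\rho$ is admissible at $\theta$, then every positive number not exceeding $\rho-d(\theta,\theta')$ is admissible at $\theta'$. So the supremum of the admissible numbers is a positive $1$-Lipschitz function of $\theta$. Let $\varepsilon_k$ be half of it.

For a pair as in the statement, $V_{R_j}(\theta,q)=-\langle q,z\rangle$. Let $k\ge\max\{j,\|q\|\}$, $x\in U_\theta^{\varepsilon_k(\theta)}$ and $\|x-z\|\le1$. Then (12) gives

$$-\langle q,x\rangle=f_{R_j,q}(x)\ge-\langle q,z\rangle-k^{-2},$$

which proves (3). ∎

The next lemma contains the main construction. At a discontinuity of $V_R$, an arbitrarily small change of the data makes a whole sublevel set of the objective infeasible. We modify the objective inside that sublevel set so as to force a particular solution. The change of data then erases the effect of the modification, and the procedure can be repeated.

**Lemma 4.** *Let $E\subseteq\Theta\times\mathbf R^n$ be Souslin and not $R$-small. Consider either the original class (case I) or the extended class (case II). Smooth convex problems $P_1,P_2,\dots$ can be constructed successively so that:*

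*(i) any $\delta_j>0$ may be prescribed after $P_j$ has been constructed, and then $\operatorname{dist}(P_j,P_{j+1})<\delta_j$;*

*(ii) the $P_j$ converge to a smooth convex problem $P_\infty$;*

*(iii) in case I, $P_{2k-1}$ has exactly one solution, and the solutions of $P_{2k}$ are the minimizers of $f_{R,q}$ on $U_\theta$ for some $(\theta,q)\in E$;*

*(iv) in case II, every solution of $P_{2k-1}$ has $y=(-1)^k$.*

**Proof.** We omit the index $R$, and give $\Theta\times\mathbf R^n$ the sum of the two metrics. Let $\pi$ be a continuous map of a complete separable space $Z$ onto $E$.

We begin with an exhaustion argument familiar from descriptive set theory (compare [13]). Remove from $Z$ all open sets with small image. Countably many of them have the same union, so the removed part has small image. The remainder $Z'$ is therefore nonempty and complete, and no open ball $B$ of $Z'$ has small image. In particular, the restriction of $V$ to $\overline{\pi(B)}$ is never continuous.

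Put $\ell_k=\|x\|^2$ in case I and $\ell_k=1-(-1)^ky$ in case II. In case I, all references to $y$ below are to be ignored. At the start of round $k$ we have an open ball $B_k$ of $Z'$ and functions $T_1,\dots,T_{k-1}$. These functions vanish on the feasible set of $\theta$ whenever $(\theta,q)\in\overline{\pi(B_k)}$. The ball $B_1$ is arbitrary.

*The jump.* Choose a discontinuity point $(\theta_k,q_k)$ of the restriction of $V$ to $\overline{\pi(B_k)}$, and put $v_k=V(\theta_k,q_k)$. By lower semicontinuity, there are $\rho_k>0$ and points of $\overline{\pi(B_k)}$ tending to $(\theta_k,q_k)$ at which $V>v_k+2\rho_k$. The set

$$W_k=\{(\theta,q):V(\theta,q_k)>v_k+\rho_k\}$$

is open. If $(\theta,q)\notin W_k$, then $U_\theta$ meets the bounded set $\{f_{q_k}\le v_k+\rho_k\}$. In that case $V(\theta,q)\le v_k+\rho_k+C\|q-q_k\|$, with $C$ independent of $(\theta,q)$. Hence all but finitely many of the above points lie in $W_k$, and

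$$(\theta_k,q_k)\in\overline{W_k\cap\pi(B_k)}.\tag{13}$$

*The modification.* By the quadratic growth of $f_{q_k}$, there is $c_k>0$ such that $c_k\ell_k\le(f_{q_k}-v_k)/2$ wherever $f_{q_k}\ge v_k+\rho_k$ and $|y|\le1$. Put

$$a_k=v_k+\frac{\rho_k}2-f_{q_k}+c_k\ell_k,\qquad T_k=\eta_kh(a_k).$$

Then $T_k=0$ wherever $f_{q_k}\ge v_k+\rho_k$ and $|y|\le1$. In particular, $T_k$ vanishes on the feasible set of $\theta$ for all $(\theta,q)\in W_k$.

The restriction of $T_k$ to $\{|y|\le k\}$ has compact support. Choose $\eta_k\in(0,2^{-k}]$ so small that, on $\{|y|\le k\}$,

- $T_k<\rho_k/2$;
- all derivatives of $T_k$ of orders $0,\dots,k+1$ are bounded by $2^{-k}$;
- $\sup\|T_k'\|<\delta_{2k-2}/2$, if $k>1$.

*The problems.* Let $P_{2k-1}$ have parameter $\theta_k$ and objective $f_{q_k}+T_1+\dots+T_k$.

Given $\delta_{2k-1}$, use (13) to choose $\zeta_k\in B_k$ such that $\pi(\zeta_k)=(\theta_k',q_k')$ lies in $W_k$, at distance less than $\delta_{2k-1}$ from $(\theta_k,q_k)$. Let $P_{2k}$ have parameter $\theta_k'$ and objective $f_{q_k'}+T_1+\dots+T_k$.

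Given $\delta_{2k}$, choose a ball $B_{k+1}$ about $\zeta_k$, of radius less than $1/k$, with closure in $B_k$. Take it so small that $\overline{\pi(B_{k+1})}$ lies in $W_k$ and within $\delta_{2k}/2$ of $\pi(\zeta_k)$. This completes round $k$, and (i) holds by construction.

*Verification.* Put $b(x)=h(\|x\|^2-R^2)$. The Hessian of $f_q+\sum T_i$ equals

$$\Big(1-\sum\eta_ih'(a_i)\Big)b''+\sum\eta_i\big(h''(a_i)\,a_i'\otimes a_i'+c_ih'(a_i)\ell_i''\big).\tag{14}$$

It is positive semidefinite, because $0\le h'\le1$ and $\sum\eta_i\le1$. By the bounds on the derivatives, both the finite and the infinite sums are convex and $C^\infty$, with Lipschitz gradient on $\{|y|\le1\}$. They are coercive there, since $T_i\ge0$. So they define smooth convex problems.

The balls $B_k$ shrink to a point $\zeta\in Z'$. Both $(\theta_k,q_k)$ and $(\theta_k',q_k')$ tend to $\pi(\zeta)=(\theta_\infty,q_\infty)$. This gives (ii), with parameter $\theta_\infty$ and objective $f_{q_\infty}+\sum_{i=1}^\infty T_i$.

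On the feasible set of $P_{2k}$ all of $T_1,\dots,T_k$ vanish, which gives the second part of (iii). On the feasible set of $P_{2k-1}$ the objective equals $f_{q_k}+T_k$.

In case I the minimum of this function is less than $v_k+\rho_k/2$. Hence $a_k>0$ at every minimizer, and the Hessian (14) is positive definite there. So the minimizer is unique.

In case II this function equals $\Phi(f_{q_k}(x),\ell_k(y))$, where

$$\Phi(s,\ell)=s+\eta_kh(v_k+\rho_k/2-s+c_k\ell).$$

The function $\Phi$ is strictly increasing in $s$, and $\Phi(v_k,\ell)$ is strictly increasing in $\ell\ge0$. So every minimizer has $\ell_k(y)=0$, which is (iv). ∎

**Proof of Theorems 2 and 3.** In both theorems (b) implies (a).

Assume (Q$_0$). By Lemma 1, the point $z_k$ computed with tolerance $\varepsilon_k(\theta)$ depends continuously on the problem. Theorem 1 and Lemma 2 then give (b) and the last assertion of Theorem 2. Condition (Q) passes to the extended class, since the last component of a normal vector contributes a nonpositive term to the left side of (3). This gives (b) and the last assertion of Theorem 3.

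It remains to prove that (a) implies (c). Suppose that (a) holds and (c) fails.

In Theorem 3, Lemma 3 shows that $E=\Theta\times\mathbf R^n$ is not $R$-small for some $R$. We use case II of Lemma 4. Let $\xi_i$ be the last coordinate of the $i$-th output of the method. On $P_{2k-1}$ it converges almost surely to $(-1)^k$.

In Theorem 2, take $R\in\mathbf N$ and distinct $u,u'\in\mathbf Q^n$, and put $r=\|u-u'\|/4$. Let $E(R,u,u')$ consist of those $(\theta,q)$ for which $f_{R,q}$ has a minimizer on $U_\theta$ within $r$ of $u$ and another within $r$ of $u'$. Since $V_R$ is lower semicontinuous, this set is the projection of a Borel subset of $\Theta\times\mathbf R^{3n}$. Hence it is Souslin [14, §14].

If $(z,q)$ is a flat normal pair of $U_\theta$, then for large $R$ the function $f_{R,q}$ has two distinct minimizers on $U_\theta$. Thus $(\theta,q)$ lies in some $E(R,u,u')$ with $R\ge\|z\|+1$. By Lemma 3, one of these countably many sets is not $R$-small. We apply case I of Lemma 4 to it. Run the methods for $u$ and $u'$ on the same approximations, and let $\xi_i$ be the distance between their $i$-th outputs. Almost surely, $\xi_i$ converges to $0$ on $P_{2k-1}$ and to a number at least $2r$ on $P_{2k}$.

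In both cases we now choose integers $0=m_0<m_1<\cdots$ along with the problems $P_j$, and put

$$\tilde P_i=P_j\quad(m_{j-1}<i\le m_j),\qquad\delta_j=2^{-m_j-1}.$$

By (i), $\operatorname{dist}(P_l,P_j)\le2^{-m_l}$ for $l<j$. So once $P_j$ is constructed, the sequence

$$\tilde P_1,\dots,\tilde P_{m_{j-1}},P_j,P_j,\dots$$

is a valid sequence of approximations of $P_j$. We can therefore choose $m_j$ so large that, with probability at least $1-2^{-j}$,

- in case I, $\xi_{m_j}<r/2$ if $j$ is odd, and $\xi_{m_j}>r$ if $j$ is even;
- in case II, $|\xi_{m_j}-(-1)^k|<1/2$ if $j=2k-1$.

The whole sequence $(\tilde P_i)$ is a valid sequence of approximations of $P_\infty$. By the Borel–Cantelli lemma, $(\xi_i)$ diverges on it almost surely. This contradicts (a). ∎

**5. Multipliers and exact information.** In this section $U_0\subset\mathbf R^n$ is compact, with diameter $\Delta$, and $\Theta$ is $\sigma$-compact. Put $\Psi_\theta(x)=\operatorname{dist}(g_\theta(x),-K)$ on $U_0$ and $\Psi_\theta=+\infty$ elsewhere. This function is convex, and

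$$\Psi_\theta(x)\le\varepsilon\ \Longrightarrow\ x\in U_\theta^\varepsilon\ \Longrightarrow\ \Psi_\theta(x)\le\varepsilon\|e\|.\tag{15}$$

Let $\Psi_\theta^*$ be its conjugate and $\sigma_\theta$ the support function of $U_\theta$.

**Theorem 4.** *For compact $U_0$ and $\sigma$-compact $\Theta$, each of the following is equivalent to* (Q)*, and hence to the conditions of Theorem 3.*

*(d) There is a nondecreasing function $\omega$ on $[0,\infty)$, with $\omega(0)=\omega(0+)=0$, such that every normal pair $(z,q)$ of every $U_\theta$ has a multiplier $\lambda\ge0$ with*

$$\langle q,x-z\rangle\le\lambda\,\omega(\Psi_\theta(x))\quad\text{for all }x\in U_0.$$

*(e) There is a continuous nondecreasing function $\beta>0$ such that, for all $\theta$ and $q$,*

$$\int_0^\infty\beta(t)\Big[\Psi_\theta^*\Big(\frac q{\beta(t)}\Big)-\sigma_\theta\Big(\frac q{\beta(t)}\Big)\Big]dt<\infty.$$

For $\omega(s)=s$, condition (d) is the usual exact penalty property. Condition (e) is the integral condition of [4].

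**Proof.** Assume (Q), with constant and strictly decreasing tolerances. Put $\omega(0)=0$, $\omega=k^{-2}$ on $(\varepsilon_{k+1},\varepsilon_k]$, and $\omega=1$ on $(\varepsilon_1,\infty)$. By (3) and (15), the inequality in (d) holds with $\lambda=1+\Delta$ when $\Psi_\theta(x)$ is small. For the remaining $x$ it holds with a larger $\lambda$, because its left side is bounded.

Given $\theta$ and $q$, choose $z$ so that $(z,q)$ is a normal pair. The integrand in (e) equals

$$\Gamma(t)=\max_{x\in U_0}\{\langle q,x-z\rangle-\beta(t)\Psi_\theta(x)\}\ge0.$$

Assume (d). Choose $s_k>0$ with $\omega(s_k)\le k^{-2}$, and choose $\beta$ with $\beta\ge k/s_k$ on $[k-1,k]$. If $k\ge\|q\|\Delta$, the expression in braces is nonpositive on this interval whenever $\Psi_\theta(x)>s_k$. So $\Gamma\le\lambda k^{-2}$ there, and (e) follows.

Assume (e). The function $\Gamma$ is nonincreasing and integrable, so $t\Gamma(t)\to0$. For $x\in U_\theta^\varepsilon$, (15) gives

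$$\langle q,x-z\rangle\le\Gamma(k^2)+\beta(k^2)\,\varepsilon\|e\|.$$

Thus (Q) holds for any constants $\varepsilon_k\in(0,1/k]$ with $\beta(k^2)\varepsilon_k\|e\|\le k^{-2}/2$. ∎

With exact evaluations, a few function values may identify $\theta$, and then no condition is necessary. We now show that (Q) remains the criterion if only the size of the constraint violation is specified.

Let $\Omega=U_0\times[-1,1]^2$, with points $p=(x,y,w)$. Consider all programs

$$f(p)\to\min,\qquad p\in\Omega,\quad\varphi(p)\le0,\tag{16}$$

where $f$ and $\varphi$ are convex and Lipschitz on $\Omega$ and, for some $\theta\in\Theta$ and $c\in[-1,1]$,

$$\Psi_\theta(x)+|w-c|\le\varphi(p)\le\Psi_\theta(x)+2|w-c|.\tag{17}$$

A *local algorithm* deterministically queries a point of $\Omega$ at each step, learns the exact germs of $f$ and $\varphi$ there, and outputs a point.

**Theorem 5.** *Let $U_0$ be compact and $\Theta$ be $\sigma$-compact. Some local algorithm converges to a solution of every program (16), (17) if and only if* (Q) *holds.*

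**Proof.** The feasible set of (16) is $U_\theta\times[-1,1]\times\{c\}$.

Assume (Q), with constants $\varepsilon_k\le k^{-2}$. At stage $k$, query a finite $(\varepsilon_k/k)$-net of $\Omega$. Among its points with $\varphi\le\varepsilon_k$, if there are any, choose $p_k$ minimizing $f(p)+\|p\|^2/k$. Output it throughout the next stage.

Let $p_*$ be the solution of least norm. For large $k$ the net point nearest to $p_*$ is eligible, so

$$f(p_k)+\|p_k\|^2/k\le f(p_*)+\|p_*\|^2/k+O(k^{-3}).$$

Extend $f$ to a finite convex function. Some subgradient at $p_*$ is the negative of a normal vector to the feasible set. Together with (3), (15) and (17), this gives $f(p_k)\ge f(p_*)-O(k^{-2})$. So every cluster point of $(p_k)$ is a solution of norm at most $\|p_*\|$, and $p_k\to p_*$.

Conversely, we turn a local algorithm into a method satisfying Theorem 3(a). Suppose that we receive approximations of a smooth convex problem of the extended class. Denote its parameter by $\theta$ and its objective by $f_0$, normalized to vanish at a fixed point of $U_0\times[-1,1]$. Put $I_0=[-1,1]$ and $\mu_j=1+1/j$.

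Let $w_j$ be the last coordinate of the $j$-th query. Choose a nondegenerate closed interval $I_j\subseteq I_{j-1}$ and a number $\delta_j$ with

$$|I_j|\le\delta_j\le1/j,\qquad(\mu_j-\mu_{j+1})\operatorname{dist}(w_j,I_j)>3\delta_j.$$

Read approximations until they determine $f_0$ and $\Psi_\theta$ uniformly to within $\delta_j/2$. By continuity and compactness, finitely many suffice. Subtracting $\delta_j/2$ from the last approximation gives convex functions $f_j$ and $\varphi_j$ with

$$f_0-\delta_j\le f_j\le f_0,\qquad\Psi_\theta-\delta_j\le\varphi_j\le\Psi_\theta.$$

These functions are uniformly Lipschitz. For the $f_j$ this holds because their gradients are uniformly bounded. For the $\varphi_j$ it holds because they are restrictions of locally uniformly bounded convex functions on $\mathbf R^n$. Define

$$f=\sup_{j\ge1}\{f_j+\mu_j\operatorname{dist}(w,I_j)\},\qquad\varphi=\sup_{j\ge1}\{\varphi_j+\mu_j\operatorname{dist}(w,I_j)\}.$$

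For $l>j$ we have $\mu_l\operatorname{dist}(w,I_l)\le\mu_{j+1}\operatorname{dist}(w,I_j)+2\delta_j$. Hence, near the $j$-th query, the $j$-th term of each supremum exceeds all later terms. So this query can be answered exactly from the first $j$ terms.

Let $c$ be the common point of the intervals $I_j$. Then (17) holds: the upper bound holds term by term, and the lower bound follows as $j\to\infty$. In the same way, $f(x,y,c)=f_0(x,y)$. Thus the $(x,y)$-parts of the outputs converge to a minimizer of $f_0$ on $U_\theta\times[-1,1]$.

After $i$ approximations, our method simulates as many of the first $i$ steps as it can and reports the $(x,y)$-part of the latest output. By Theorem 3, (Q) holds. ∎

**6. Examples.** In all examples $X=\mathbf R$, $K=[0,\infty)$ and $e=1$. In the first two, $\Theta=[0,1]$ and $r_1,r_2,\dots$ are the rationals in $(0,1)$.

*Example 1. A common error bound is not necessary.* Condition (d) follows from an error bound

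$$\operatorname{dist}(x,U_\theta)\le C_\theta\,\omega(\Psi_\theta(x)),\qquad x\in U_0,\quad\theta\in\Theta,\tag{18}$$

with $\omega$ as in (d). The converse is false.

Let $U_0$ be the closed unit disc. Choose unit vectors $a_j$ and numbers $b_j\in(0,1)$ such that the closed caps $\{x\in U_0:\langle a_j,x\rangle\ge b_j\}$ are pairwise disjoint. Put

$$g_\theta(x)=\sum_j2^{-j}|\theta-r_j|\,\big(\langle a_j,x\rangle-b_j\big)_+^2.$$

Then $U_\theta$ is obtained from the disc by removing the open cap $j$ whenever $r_j\ne\theta$.

Let $(z,q)$ be a normal pair with $\|q\|=1$. If $q\in U_\theta$, we may take $\lambda=0$. Otherwise $q$ lies in a removed cap $j$. The maximum of $\langle q,\cdot\rangle$ on $D_j=\{x\in U_0:\langle a_j,x\rangle\le b_j\}$ is then attained on the chord, which lies in $U_\theta$. So this maximum is $\langle q,z\rangle$, and for $x\in U_0$

$$\langle q,x-z\rangle\le\operatorname{dist}(x,D_j)\le\frac{(\langle a_j,x\rangle-b_j)_+}{b_j}\le\lambda\sqrt{g_\theta(x)},$$

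where $\lambda$ depends on $j$ and $\theta$. Thus (d) holds with $\omega(s)=\sqrt s$.

Now suppose that (18) holds for some $\omega$. Taking $x=a_j$ gives $1-b_j\le C_\theta\,\omega(|\theta-r_j|)$ whenever $\theta\ne r_j$. Choose $\delta_j>0$ with $\omega(\delta_j)<(1-b_j)/j$. By Baire's theorem, some $\theta$ satisfies $0<|\theta-r_j|<\delta_j$ for infinitely many $j$. Then $C_\theta>j$ for all these $j$, a contradiction.

*Example 2. The auxiliary variable in Theorem 3 is needed.* Let $U_0=\mathbf R$ and

$$\chi(\theta)=\frac{\theta^2}2+\sum_j2^{-j}|\theta-r_j|,\qquad\theta\in\mathbf R.$$

The conjugate $\chi^*$ has a Lipschitz derivative. For $\theta\in[0,1]$ put $g_\theta(x)=\chi^*(x)-\theta x+\chi(\theta)$. Then $U_\theta=\partial\chi(\theta)\subseteq[-1,2]$, and $U_{r_j}=[a_j,b_j]$ with $a_j<b_j$. On the line every flat pair has $q=0$. So (Q$_0$) holds, and convergent methods exist.

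However, (Q) fails. Given constants $\varepsilon_k$, choose $k_j\ge j$ with $4k_j^{-2}<b_j-a_j$. The relatively open set

$$\{\theta\in[0,r_j):g_\theta(b_j)<\varepsilon_{k_j}\}$$

has $r_j$ in its closure. By Baire's theorem, some $\theta$ lies in infinitely many of these sets. For each such $j$ we have $z=\max U_\theta\le a_j$, so (3) fails with $q=1$, $x=b_j$ and $k=k_j$. By Theorem 3, no method converges to a solution on all smooth convex problems over the sets $U_\theta\times[-1,1]$.

*Example 3. Necessity in Theorem 3 requires finite dimension.* In $H=U_0=\ell^2$ take the single constraint $g(x)=\sum2^{-i}x_i^2$. Then $U=\{0\}$. Problems on $U\times[-1,1]$ are one-dimensional, and convergent methods exist for them.

For any tolerances there are unit vectors $p_k\in U^{\varepsilon_k}$. If every pair $(0,q)$ were served, the sequence $k^2p_k$ would be weakly bounded, contrary to the uniform boundedness principle. We do not know a necessary and sufficient condition in infinite dimension.

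**References**

[1] M. Jaćimović, *On a continuous method with changeable metric for solving variational inequalities*, Glasnik of the Section of Natural Sciences, Montenegrin Academy of Sciences and Arts, 15 (2003).

[2] F. P. Vasiliev, *Methods of optimization*, Faktorial, Moscow, 2002. (in Russian)

[3] F. P. Vasiliev, A. Nedić, M. Jaćimović, *A regularized continuous linearization method for minimization problems with inexact initial data*, Comput. Math. Math. Phys. 36 (1996), No 3.

[4] H. Attouch, M.-O. Czarnecki, *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations 248 (2010), pp. 1315–1344.

[5] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett, *Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics*, arXiv:2505.14389.

[6] F. J. Gould, J. W. Tolle, *A necessary and sufficient qualification for constrained optimization*, SIAM J. Appl. Math. 20 (1971), pp. 164–172.

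[7] J. Bolte, E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. 195 (2022), pp. 553–603.

[8] H. Zhang, L. Chen, J. Xu, J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530.

[9] G. Gherardi, A. Marcone, A. Pauly, *Projection operators in the Weihrauch lattice*, arXiv:1805.12026.

[10] A. Bakushinsky, A. Goncharsky, *Ill-posed problems: theory and applications*, Kluwer, Dordrecht, 1994.

[11] U. Mosco, *Convergence of convex sets and of solutions of variational inequalities*, Advances in Math. 3 (1969), pp. 510–585.

[12] V. A. Vinokurov, *On the concept of regularizability of discontinuous mappings*, Zh. Vychisl. Mat. Mat. Fiz. 11 (1971), No 5. (in Russian)

[13] S. Solecki, *Covering analytic sets by families of closed sets*, J. Symbolic Logic 59 (1994), pp. 1022–1031.

[14] A. S. Kechris, *Classical descriptive set theory*, Springer, New York, 1995.
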